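# A short proof of the block inequality for stationary Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary subcritical linear Hawkes process, Reynaud-Bouret and Roy bounded the tail of the time average of an integrable function of a sliding window by the tail of an i.i.d. sum, up to an error governed by the extinction time. We prove their theorem in a few lines, under the same assumptions and with the constant 3 instead of 4 in the error. Their auxiliary Hawkes processes are replaced by one inequality between two laws on the real line. Their Hoeffding and Bernstein bounds follow, for bounded functions or functions with Bernstein moments and for long enough times, when the reproduction measure has an exponential moment.

*Mathematics Subject Classification:* 60G55, 60E15.

*Key words and phrases:* Hawkes processes, Poisson cluster processes, minorization, exponential inequalities.

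## Introduction

Statistical procedures for Hawkes processes often require finite-time bounds on averages $\frac1T\int_0^T f\circ\theta_s\,ds$, where $f$ depends on a window of bounded length. The main theorem of Reynaud-Bouret & Roy (2007, Theorem 3.2) reduces this problem to sums of independent variables, and their Proposition 3.3 deduces exponential inequalities from it. Their proof is a coupling in the manner of Berbee (1979). A doubly indexed array of independent Hawkes processes is assembled into a stationary process and a sequence of independent copies of its pieces, and each piece is then compared with its copy. This construction is reused by Hansen, Reynaud-Bouret & Rivoirard (2015) and by Duverger & Rousseau (2026). Another route, based on regeneration, is due to Costa, Graham, Marsalle & Tran (2020) and Graham (2021). It gives different inequalities and requires the renewal times of an $M/G/\infty$ queue.

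We show that no copy of the process has to be built. Compute the contribution of each time block from the recently founded families alone. The event that the older families miss the block is *independent* of this truncated contribution, and on that event the truncation changes nothing. If the event has probability $1-\varepsilon$, it follows that
$$(1-\varepsilon)\,\mathrm{Law}(\text{truncated block})\ \le\ \mathrm{Law}(\text{true block}).$$
The $k$-th power of this inequality gives the theorem.

Splitting into even and odd blocks is classical, and grouping the ancestors by blocks is already done by Reynaud-Bouret & Roy (2007). The truncated processes themselves serve as independent approximations in Donnet, Rivoirard & Rousseau (2020) and in Rousseau, Rivoirard & Sulem (2025), where the discarded points are counted by a separate estimate. Our contribution is the return to the exact stationary law through the minorization above. Minorizations of this type go back to Doeblin, but we have not seen one used for this theorem.

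### The families

Fix $\lambda>0$ and a continuous measure $\mu$ on $\mathbb R_+$ of mass $p\in(0,1)$. Ancestors arrive according to a Poisson process of rate $\lambda$ on $\mathbb R$. An individual born at time $t$ has children at the times $t+s$, where $s$ runs over a Poisson process of intensity $\mu$, independent of everything else. An ancestor and all its descendants form a *family*, which is *founded* at the birth of the ancestor. The point measure $N$ of all births is the stationary Hawkes process $\mathrm H(\lambda dt,\mu)$. This is the representation of Hawkes & Oakes (1974), which Reynaud-Bouret & Roy also take as the definition.

For an interval $I$, let $N_I$ be the point measure of all births in the families founded in $I$. Let $\theta_s\omega=\omega(\cdot+s)$ be the shift of a point measure $\omega$, and write $f\circ\theta_s$ for $f(\theta_sN)$. Since the families are i.i.d. marks of a homogeneous Poisson process, we have the following properties.

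- **(P1)** If $\mathbb R$ is partitioned into intervals, the corresponding $N_I$ are independent and their sum is $N$.
- **(P2)** $\theta_tN_{I+t}$ has the law of $N_I$.
- **(P3)** $N_I$ has no point to the left of $I$.

The *extinction time* $T_e\le+\infty$ is the supremum of the points of $N_{(-\infty,0)}$.

Section 1 bounds the tail of $T_e$. Section 2 proves the main theorem; it uses only (P1)–(P3) and can be read first. Section 3 combines the two to obtain the exponential inequalities.

## 1 Length of a family and extinction time

Let $H$ be the last birth in a family founded at time $0$. The following bound on $H$ is due to Møller & Rasmussen (2005); see also Graham (2021, Theorem 4.2). We prove it by the induction familiar from Lundberg's inequality, which avoids the Laplace transform of the total progeny.

**Proposition 1.1.** *Let $\gamma>0$ satisfy $\int e^{\gamma s}\mu(ds)\le1$. Then for all $t\ge0$,*
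$$\mathbb P(H>t)\le e^{-\gamma t}\qquad\text{and}\qquad \mathbb P(T_e>t)\le\frac\lambda\gamma\,e^{-\gamma t}.$$

*Proof.* Let $H_n$ be the last birth in generations $0$ to $n$. We claim that $\mathbb P(H_n>t)\le e^{-\gamma t}$ for every real $t$. This is clear if $t<0$ or $n=0$. For $t\ge0$, the event $\{H_{n+1}>t\}$ requires a child of the ancestor, born at some time $s$, whose own copy of $H_n$ exceeds $t-s$. Taking the mean number of such children gives
$$\mathbb P(H_{n+1}>t)\le\int\mathbb P(H_n>t-s)\,\mu(ds)\le e^{-\gamma t}\int e^{\gamma s}\mu(ds)\le e^{-\gamma t}.$$
Letting $n\to\infty$ proves the first bound. Likewise, $\mathbb P(T_e>t)$ is at most the mean number of families founded before $0$ with a birth after $t$. This mean is $\lambda\int_0^\infty\mathbb P(H>t+s)\,ds\le\lambda e^{-\gamma t}/\gamma$. ∎

## 2 Comparison with independent blocks

### 2.1 Removing the old families

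Let $0<a<x$ and put $\varepsilon=\mathbb P(T_e>x-a)$. Let $f$ be a measurable function of the restriction of a point measure to $[-a,0)$, with $\mathbb E|f(N)|<\infty$. Set
$$\Phi(\omega)=\int_0^x f(\theta_s\omega)\,ds,$$
with the value $0$ if the integral does not converge absolutely. For $\omega=N$ this exception has probability zero, by stationarity and Fubini's theorem. Note that $\Phi(\omega)$ depends only on the points of $\omega$ in $(-a,x)$. For each integer $j$, define
$$G_j=\Phi(\theta_{jx}N),\qquad Y_j=\Phi\big(\theta_{jx}N_{[(j-1)x,(j+1)x)}\big),$$
$$E_j=\big\{N_{(-\infty,(j-1)x)}\text{ has no point in }(jx-a,\infty)\big\}.$$
Thus $G_j=\int_{jx}^{(j+1)x}f\circ\theta_s\,ds$ almost surely, and $Y_j$ is the same quantity computed from the recent families. Three facts are immediate.

- **(a)** $\mathbb P(E_j)=\mathbb P(T_e\le x-a)=1-\varepsilon$, by (P2).
- **(b)** $G_j=Y_j$ on $E_j$. Indeed, the interval $(jx-a,(j+1)x)$ contains no point of the older families on $E_j$, and no point of the later families by (P3).
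- **(c)** $Y_j$ is independent of $E_j$. The variables $Y_j$ all have the same law, those of even index are independent, and so are those of odd index. This follows from (P1) and (P2).

### 2.2 The block inequality

**Theorem 2.1.** *Let $N$ have distribution $\mathrm H(\lambda dt,\mu)$. Let $T,a>0$ and let $k$ be a positive integer with $a<T/2k$. Let $f$ be an integrable function of $N_{|[-a,0)}$, and let $F_0,\dots,F_{k-1}$ be i.i.d. with the law of $\int_0^{T/2k}f\circ\theta_s\,ds$. Then for every real $u$,*
$$\mathbb P\left(\frac1T\int_0^Tf\circ\theta_s\,ds\ge u\right)\le2\,\mathbb P\left(\frac1k\sum_{q=0}^{k-1}F_q\ge\frac{uT}{2k}\right)+3k\,\mathbb P\left(T_e>\frac T{2k}-a\right).$$

*Proof.* Take $x=T/2k$ in Section 2.1. Let $P$ be the left-hand side, and put
$$r=\mathbb P\Big(\sum_{q=0}^{k-1}Y_{2q}\ge\frac{uT}2\Big),\qquad R=\mathbb P\Big(\sum_{q=0}^{k-1}F_q\ge\frac{uT}2\Big).$$
By (a) and (b), the integral over $[0,T]$ equals $Y_0+\dots+Y_{2k-1}$ outside an event of probability at most $2k\varepsilon$. If this sum is at least $uT$, its even part or its odd part is at least $uT/2$. By (c) the two parts have the same law, so
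$$P\le2r+2k\varepsilon.\tag{2.1}$$
For every Borel set $D\subset\mathbb R$, (a), (b) and (c) give
$$(1-\varepsilon)\,\mathbb P(Y_0\in D)=\mathbb P(Y_0\in D,\,E_0)=\mathbb P(G_0\in D,\,E_0)\le\mathbb P(F_0\in D).$$
An inequality between positive measures passes to their $k$-fold products. Hence
$$(1-\varepsilon)^k\,r\le R.\tag{2.2}$$
Finally, since $1-(1-\varepsilon)^k\le k\varepsilon$ and $P\le1$, (2.1) and (2.2) yield
$$P\le(1-\varepsilon)^kP+k\varepsilon\le2R+3k\varepsilon.\qquad∎$$

This contains Theorem 3.2 of Reynaud-Bouret & Roy (2007), which is the same inequality for centred $f$, with $4k$ in place of $3k$. That theorem asserts the existence of a suitable sequence $(F_q)$, but the inequality depends only on its law, so their coupling (their Proposition 3.1) is not needed. No moment or support condition on $\mu$ has been used.

## 3 Application to exponential inequalities

**Proposition 3.1.** *Let $N$ have distribution $\mathrm H(\lambda dt,\mu)$, where $\int e^{\gamma s}\mu(ds)\le1$ for some $\gamma>0$. Let $a>0$ and let $f$ be a centred function of $N_{|[-a,0)}$. Let $u,T>0$, put $L=(u+\log T)/\gamma$, and assume that $a\le L\le T/4$. Each of the following bounds holds with probability at least*
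$$1-\left(2+\frac{3\lambda}{4(u+\log T)}\right)e^{-u}.$$

1. *If $b\le f\le B$ for some real numbers $b<B$,*
$$\frac1T\int_0^Tf\circ\theta_s\,ds\le(B-b)\sqrt{\frac{4Lu}T}.$$
2. *If $V,C>0$ and $\mathbb E(f^n)\le\frac{n!}2VC^{n-2}$ for all $n\ge2$,*
$$\frac1T\int_0^Tf\circ\theta_s\,ds\le\sqrt{\frac{16VLu}T}+\frac{8CLu}T.$$
3. *If $V,B>0$, $\mathbb E(f^2)\le V$ and $|f|\le B$,*
$$\frac1T\int_0^Tf\circ\theta_s\,ds\le\sqrt{\frac{16VLu}T}+\frac{8BLu}{3T}.$$

*Proof.* Take $k=\lfloor T/4L\rfloor$ and $x=T/2k$. Then $T/8L\le k\le T/4L$ and $x-a\ge L$. By Proposition 1.1, the last term in Theorem 2.1 is at most
$$3\cdot\frac T{4L}\cdot\frac\lambda\gamma\,e^{-\gamma L}=\frac{3\lambda\,e^{-u}}{4(u+\log T)}.$$

The remaining term is handled by the usual Chernoff argument (see Massart 2007, Chapter 2). In each of the three cases there are $v>0$ and $c\ge0$ such that
$$\log\mathbb E(e^{zf})\le\frac{vz^2}{2(1-cz)}\qquad\text{whenever }z>0\text{ and }cz<1.\tag{3.1}$$
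In case 1 this is the lemma of Hoeffding (1963), which gives (3.1) with $v=(B-b)^2/4$ and $c=0$. In case 2, take $v=V$ and $c=C$. The bounds on the even moments give $\mathbb E\cosh(zf)<\infty$, so we may expand $\log\mathbb E(e^{zf})\le\mathbb E(e^{zf})-1=\sum_{n\ge2}z^n\mathbb E(f^n)/n!$ and sum a geometric series. Case 3 is case 2 with $C=B/3$, because $n!/2\ge3^{n-2}$.

By Jensen's inequality and stationarity, $\mathbb E(e^{zF_q/x})\le\mathbb E(e^{zf})$. Put $w=u/k$, $y=\sqrt{2vw}+cw$ and $z=\sqrt{2w}/(\sqrt v+c\sqrt{2w})$. Markov's inequality and (3.1) give
$$\mathbb P\Big(\frac1k\sum_{q=0}^{k-1}F_q\ge xy\Big)\le\exp\left[-k\Big(zy-\frac{vz^2}{2(1-cz)}\Big)\right]=e^{-kw}=e^{-u}.$$
Now apply Theorem 2.1 at the level $y$, and note that $y\le\sqrt{16vLu/T}+8cLu/T$ because $k\ge T/8L$. ∎

Suppose that $\mathrm{Supp}(\mu)\subset[0,A]$. Then $\int e^{\gamma s}\mu(ds)\le pe^{\gamma A}$, so every $\gamma\in(0,\log(1/p)/A]$ is admissible. The choice $\gamma=(p-\log p-1)/A$ gives the conditions and the three bounds of Proposition 3.3 of Reynaud-Bouret & Roy (2007), with $3\lambda/4$ instead of $\lambda e$ in the probability. The larger rate $\gamma=\log(1/p)/A$, which comes from the estimate of Møller & Rasmussen, gives smaller bounds whenever it still satisfies $a\le L$.

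## References

Berbee, H. C. P. (1979), *Random walks with stationary increments and renewal theory*, Mathematical Centre Tracts 112, Amsterdam.

Costa, M., Graham, C., Marsalle, L. & Tran, V. C. (2020), 'Renewal in Hawkes processes with self-excitation and inhibition', *Adv. Appl. Probab.* **52**(3), 879–915.

Donnet, S., Rivoirard, V. & Rousseau, J. (2020), 'Nonparametric Bayesian estimation for multivariate Hawkes processes', *Ann. Statist.* **48**(5), 2698–2727, and its supplement.

Duverger, M. & Rousseau, J. (2026), 'The Bernstein-von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes', arXiv:2603.23655.

Graham, C. (2021), 'Regenerative properties of the linear Hawkes process with unbounded memory', *Ann. Appl. Probab.* **31**(6), 2844–2863. Numbering as in arXiv:1905.11053.

Hansen, N. R., Reynaud-Bouret, P. & Rivoirard, V. (2015), 'Lasso and probabilistic inequalities for multivariate point processes', *Bernoulli* **21**(1), 83–143.

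Hawkes, A. G. & Oakes, D. (1974), 'A cluster process representation of a self-exciting process', *J. Appl. Probab.* **11**, 493–503.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *J. Amer. Statist. Assoc.* **58**, 13–30.

Massart, P. (2007), *Concentration inequalities and model selection*, Lecture Notes in Mathematics 1896, Springer.

Møller, J. & Rasmussen, J. G. (2005), 'Perfect simulation of Hawkes processes', *Adv. Appl. Probab.* **37**, 629–646.

Reynaud-Bouret, P. & Roy, E. (2007), 'Some non asymptotic tail estimates for Hawkes processes', *Bull. Belg. Math. Soc. Simon Stevin* **13**(5), 883–896.

Rousseau, J., Rivoirard, V. & Sulem, D. (2025), 'Estimation in linear high dimensional Hawkes processes: a Bayesian approach', arXiv:2510.24182.
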